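\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,algorithm,algpseudocode,float}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\renewcommand{\S}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\rs}{\rho^\star}
\newcommand{\hs}{h^\star}
\newcommand{\pihat}{\widehat{\pi}}
\newcommand{\pit}{\widetilde{\pi}}
\newcommand{\pibar}{\overline{\pi}}
\newcommand{\Td}{\mathsf{T}_{\mathrm{drop}}}
\newcommand{\Tb}{\mathsf{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nrm}[1]{\Vert #1\Vert_\infty}
\newcommand{\spn}[1]{\Vert #1\Vert_{\mathrm{sp}}}

\title{Minimax-Optimal Value Iteration for Multichain MDPs}
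\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how quickly value iteration (VI) can find a near-optimal policy in a general (multichain) average-reward Markov decision process. Suppose the optimal bias has span at most $H\ge1$, and no policy takes more than $T$ gain-dropping actions in expectation. Zurek and Chen (2025) obtain suboptimality $O(H(T+1)^2/n)$ from $n$ Bellman evaluations. We improve this to $O(H(T+1)\log(T+2)/n)$ and show that the new rate is optimal, including the logarithm. The lower bound holds for every deterministic algorithm that accesses the transition kernel through matrix-vector products. The upper bound rests on an average-to-discounted reduction that is linear in $T$. A variant needing no prior knowledge achieves the same rate with $H$ added inside the logarithm. We also answer two questions of Zurek and Chen: we give a tight lower bound on policy suboptimality in weakly communicating MDPs, and we show that in multichain MDPs the optimal rates for suboptimality and for fixed-point error differ by a factor of order $T+1$.
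\end{abstract}

\section{Introduction}
Value iteration (VI) is the basic method for planning in a Markov decision process (MDP), and many reinforcement learning algorithms are modeled on it. Its cost is measured in evaluations of a Bellman operator. A natural question is how good a policy a given number of evaluations can produce.

We consider this question for the average-reward criterion, with no assumption on the chain structure. In such multichain MDPs, some actions irreversibly lower the best attainable long-run reward. Avoiding them is what \citet{ZC25} call the navigation subproblem. These actions cause two difficulties. They can inflate the value estimates computed by VI, and a policy that takes many of them can accumulate a large loss from individually small mistakes.

Existing guarantees pay for the two difficulties separately. As a result they are quadratic in the number $T$ of such actions that a policy can take. The known lower bounds concern fixed-point error and gain estimation, and leave open whether any dependence on $T$ is needed.

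In this paper we show that the correct dependence is $T\log T$, by giving an algorithm and a matching lower bound.

\subsection{Problem setup}
We mostly follow the notation of \citet{ZC25}. An MDP has finite state and action sets $\S,\A$, transition rows $P_{sa}$, and rewards $r\in[0,1]^{\S\times\A}$. Policies are stationary and may be randomized. A policy $\pi$ has transition matrix $P_\pi$ and reward vector $r_\pi$, and we use the same subscript for any function on $\S\times\A$. The Ces\`aro limit $P_\pi^\infty$ of the powers of $P_\pi$ satisfies $P_\pi^\infty P_\pi=P_\pi P_\pi^\infty=P_\pi^\infty$. The gain of $\pi$ is $\rho^\pi=P_\pi^\infty r_\pi$, the optimal gain is $\rs=\max_\pi\rho^\pi$, and the \emph{suboptimality} of $\pi$ is $\nrm{\rs-\rho^\pi}$.

Write $V_\gamma^\pi$ and $V_\gamma^\star$ for the discounted value of $\pi$ and the optimal discounted value. Let $\hs$ be the bias of a Blackwell-optimal policy. Then \citep[Chapters 8 and 10]{Put94}
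\begin{equation}\label{eq:laurent}
V_\gamma^\star=\frac{\rs}{1-\gamma}+\hs+o(1)\qquad\text{as }\gamma\uparrow1 .
\end{equation}
An MDP is communicating if all its states are mutually accessible. It is weakly communicating if this holds apart from states that are transient under every policy. Vector inequalities, maxima and positive parts $v^+$ are elementwise, $\spn{v}=\max_sv(s)-\min_sv(s)$, and logarithms are natural.

\paragraph{Bellman operators}
Let $\T_\gamma(V)(s)=\max_a\{r(s,a)+\gamma P_{sa}V\}$, $\T_\gamma^\pi(V)=r_\pi+\gamma P_\pi V$ and $\T=\T_1$. These operators are monotone. The \emph{fixed-point error} of $V$ is $\nrm{\T(V)-V-\rs}$.

An \emph{$n$-query algorithm} is a deterministic procedure that is given $\S,\A,r$, adaptively submits at most $n$ vectors $V\in\R^\S$, receives $PV\in\R^{\S\times\A}$ for each, and outputs a policy. One query is enough to evaluate any of the operators above, together with a greedy policy. The queries and the computation between them are unrestricted.

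\paragraph{Bellman equations}
Define $\delta(s,a)=\rs(s)-P_{sa}\rs$, which is always nonnegative. A pair $(s,a)$ is \emph{gain-dropping} if $\delta(s,a)>0$, and $\chi(s,a)$ is the indicator of this condition. A policy is \emph{gain-preserving} if $\delta_\pi=\zero$. The unmodified Bellman equation is
\begin{equation}\label{eq:unmod}
\max_{a:\ \delta(s,a)=0}\{r(s,a)+P_{sa}h\}=\rs(s)+h(s)\qquad\text{for all }s,
\end{equation}
and $\hs$ solves it. The modified Bellman equation is $\T(h)=\rs+h$. A common solution of the two always exists \citep[Proposition 9.1.1]{Put94}, but its span can be much larger than $\spn{\hs}$.

\paragraph{Complexity parameters}
Let $\Td^\pi=\nrm{\sum_{t\ge0}P_\pi^t\chi_\pi}$. The \emph{gain-dropping time} $\Td$ is the maximum of $\Td^\pi$ over deterministic policies. The transient time $\Tb$ is the largest expected time to reach a recurrent state, over all deterministic policies and initial states. The gap $\Delta$ is the smallest positive value of $\delta$, with $\Delta=1$ if there is none. \citet[Section 2]{ZC25} introduced $\Td$ and showed that $\Td\le\min\{\Tb,1/\Delta\}<\infty$.

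\subsection{Prior work and their limitations}
We describe the directly comparable results here and discuss other work in Appendix \ref{app:related}. The discounted reduction of \citet{ZC24} yields suboptimality $O((\Tb+\spn{\hs}+1)\log(n)/n)$; see \citet[Proposition 1.1]{ZC25}. \citet{LR25} obtain an $O(1/n)$ rate whose constant and burn-in both scale with $1/\Delta$. To our knowledge, the strongest existing guarantees are the following.

\begin{prop}[{\citealp[Theorems 3.4, 3.5 and 4.5]{ZC25}}]\label{prop:prior}
Let $h$ solve both Bellman equations and let $n\ge2$. There are two algorithms, each running $2n$ iterations from $\zero$, with the following properties. The first attains fixed-point error $O(\nrm{h}/n)$ and suboptimality
\begin{equation}\label{eq:prior1}
O\big((\Td+1)\nrm{h}/n\big),
\end{equation}
and the factor $\Td+1$ can be removed when $n\ge4\nrm{h}/\Delta$. The second attains suboptimality at most
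\begin{equation}\label{eq:prior2}
(\Td+1)\,\frac{71\min\big\{\spn{h},\ \spn{\hs}+\Td+\spn{\hs}\Td\big\}+2}{n-1}.
\end{equation}
\end{prop}

There are MDPs in which every common solution $h$ has span $\Omega(\spn{\hs}\Td)$; Appendix \ref{app:log} gives an example. On these MDPs neither bound is better than order $\spn{\hs}\Td^2/n$, and the large-$n$ guarantee needs $n=\Omega(\spn{\hs}\Td/\Delta)$.

\citet[Section 3.2]{ZC25} also pose two open questions. The first is whether policy suboptimality admits a lower bound like the one \citet{LR25} prove for fixed-point error. The second is whether the optimal rates for these two criteria differ outside the large-$n$ regime.

\subsection{Our contributions}
Let $\mathcal{E}_n(H,T)$ be the infimum, over $n$-query algorithms, of the worst-case suboptimality on MDPs with $\spn{\hs}\le H$ and $\Td\le T$. Our main result determines this quantity up to a universal constant.

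\begin{thm}\label{thm:minimax}
For every real $H\ge1$ and all integers $T\ge0$ and $n\ge1$,
\[
\frac18\min\Big\{1,\frac{H(T+1)\log(T+2)}{n}\Big\}\ \le\ \mathcal{E}_n(H,T)\ \le\ 54\min\Big\{1,\frac{H(T+1)\log(T+2)}{n}\Big\}.
\]
\end{thm}

The upper bound combines a new discounted reduction (Lemma \ref{lem:reduction}) with Algorithm \ref{alg:main}. Its general form, Theorem \ref{thm:upper}, also recovers \eqref{eq:prior1} and \eqref{eq:prior2}. Corollary \ref{cor:tuned} lowers the cost of exact navigation to $O(H\log(T+2)/\Delta)$ queries. Theorem \ref{thm:adaptive} treats the case where no parameter is known. Theorem \ref{thm:lower-gap} answers the two open questions, and Theorem \ref{thm:lower-log} shows that the logarithm is necessary, both in the rate and in the cost of exact navigation.

\section{Sensitivity analysis for discounted policies}\label{sec:sensitivity}
Throughout Sections \ref{sec:sensitivity} and \ref{sec:vi}, $h$ is an arbitrary solution of the unmodified equation \eqref{eq:unmod}, shifted so that $\min_sh(s)=0$. It appears only in the analysis, so every bound may be minimized over $h$. Put
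\[
H=\spn{h},\qquad D=\nrm{\T(h)-h-\rs},\qquad M=H+D\,\Td .
\]
We have $D=0$ exactly when $h$ also solves the modified equation. We always have $D\le H+1$, because $r(s,a)+P_{sa}h$ varies by at most $H+1$ across actions. We parameterize the discount factor as $\gamma=1-1/N$ for an integer $N\ge2$.

The first lemma confines the vectors we will compute to a band of width $M$. It restates estimates of \citet[Appendix J]{ZC25} in terms of $D$.

\begin{lem}\label{lem:band}
Let $\underline V=N\rs+h-H\one$. There is a vector $\overline V\le\underline V+M\one$ such that the set $\{V:\underline V\le V\le\overline V\}$ is mapped into itself by $\T_\gamma$ and contains both $\T^{(N)}(\zero)$ and $V_\gamma^\star$.
\end{lem}

The band is asymmetric. Values may exceed $N\rs$ by as much as $M$, but they fall short of it by at most $H$. Our reduction uses only the second fact.

\begin{lem}\label{lem:reduction}
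Let $\pi$ be a deterministic policy with $V_\gamma^\pi\ge N\rs+h-\eta\one$ for some $\eta\ge0$. Then
\begin{equation}\label{eq:amortized}
\sum_{t\ge0}P_\pi^t\delta_\pi\ \le\ \frac{D+\eta}{N-1}\sum_{t\ge0}P_\pi^t\chi_\pi .
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] $\displaystyle\nrm{\rs-\rho^\pi}\le\frac{\eta}{N}+\frac{(D+\eta)\Td^\pi}{N-1}$.
\item[(b)] If $(N-1)\Delta>D+\eta$, then $\pi$ is gain-preserving and $\nrm{\rs-\rho^\pi}\le\eta/N$.
\item[(c)] $\nrm{\rs-\rho^\pi}\le(\Tb+H+2\eta)/N$.
\end{enumerate}
\end{lem}

The proof of \eqref{eq:prior2} bounds each gain drop by $O((M+1)/N)$ and multiplies by the number of drops. Inequality \eqref{eq:amortized} says that the \emph{average} drop along a trajectory is at most $(D+\eta)/(N-1)$. The reason is that a good discounted policy accepts a large drop only in exchange for a large excess of value over $N\rs$, and it can collect that excess only through many further drops. The proof tracks this with the potential $(V_\gamma^\pi-N\rs-h)^+$. Part (c) is essentially the reduction of \citet{ZC24}, and we include it because it follows from the same calculation.

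Since $V_\gamma^\star\ge\underline V$, part (a) with $\eta=H+\xi$ gives a reduction for any discounted solver.

\begin{cor}\label{cor:reduction}
If $\pi$ is deterministic and $\nrm{V_\gamma^\star-V_\gamma^\pi}\le\xi$, then
\[
\nrm{\rs-\rho^\pi}\le\frac{D\,\Td+(\Td+1)(H+\xi)}{N-1}.
\]
\end{cor}

For a discounted-optimal policy this bound is linear in $\Td$, whereas \citet[Lemma 4.1]{ZC25} is quadratic.

\section{Value iteration with the optimal rate}\label{sec:vi}
\subsection{Selecting among iterates}
Lemma \ref{lem:reduction} calls for a policy with $\eta=O(H+1)$. We use the undiscounted warm start of \citet{ZC25}, which has error at most $M$. Reducing this error to $O(H+1)$ takes about $N\log(\Td+2)$ discounted iterations. Acting greedily on the last iterate could then magnify the error by a factor of $N$. To avoid this, each state takes its action from its own best iterate, after a shift that decays geometrically. The step adapts a construction of subsolutions due to \citet{GG04}; see also \citet{AGKS22}.

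\begin{algorithm}[H]
\caption{Best-Iterate Value Iteration}\label{alg:main}
\begin{algorithmic}[1]
\Require Integers $N\ge2$ and $k\ge1$
\State Let $\gamma=1-1/N$, $m=kN$ and $V_0=\T^{(N)}(\zero)$ \Comment{warm start}
\For{$t=1,\dots,m$}
\State $V_t=\T_\gamma(V_{t-1})$; record a deterministic $\pi_t$ with $V_t=\T_\gamma^{\pi_t}(V_{t-1})$
\EndFor
\State Let $c=\nrm{(V_0-V_m)^+}/(1-\gamma^m)$ and $\xi=\gamma^mc$
\State For each $s$, choose $t(s)\in\{1,\dots,m\}$ maximizing $V_t(s)-\gamma^tc$
\State \Return $\xi$ and the policy $\pihat(s)=\pi_{t(s)}(s)$
\end{algorithmic}
\end{algorithm}

The algorithm makes $(k+1)N$ queries. Storing the iterates can be avoided by repeating the loop once $c$ is known.

\begin{lem}\label{lem:select}
The outputs of Algorithm \ref{alg:main} satisfy $V_\gamma^{\pihat}\ge N\rs+h-(H+\xi)\one$ and $\xi\le M/(e^k-1)$.
\end{lem}

Combining this with Lemma \ref{lem:reduction}(a) gives our general upper bound.

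\begin{thm}\label{thm:upper}
For every solution $h$ of \eqref{eq:unmod}, the policy returned by Algorithm \ref{alg:main} satisfies
\[
\nrm{\rs-\rho^{\pihat}}\le\frac{1}{N-1}\Big[D\,\Td+(\Td+1)\Big(H+\frac{M}{e^k-1}\Big)\Big].
\]
\end{thm}

For $k=1$ the algorithm makes $2N$ queries and the bound is at most $1.6(\Td+1)M/(N-1)$. Taking $h$ to be a common solution, or a shift of $\hs$, recovers \eqref{eq:prior1} and also \eqref{eq:prior2} with $1.6$ in place of $71$. The term quadratic in $\Td$ decays exponentially in $k$, so a logarithmic $k$ removes it.

\begin{cor}\label{cor:tuned}
Let $T\ge\Td$ and $n\ge1$. Run Algorithm \ref{alg:main} with $k=\lceil\log(T+2)\rceil$ and $N=\lfloor n/(k+1)\rfloor$, returning any policy if $N<2$. This uses at most $n$ queries, and
\[
\nrm{\rs-\rho^{\pihat}}\le\frac{9\log(T+2)}{n}\,\min\big\{3(H+1)(\Td+1),\ \Tb+5H+2\big\}.
\]
If $n\ge27(H+1)\log(T+2)/\Delta$, then $\pihat$ is gain-preserving and its suboptimality is at most $18(H+1)\log(T+2)/n$.
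\end{cor}

Take $H=\spn{\hs}$ and $T=\Td$. Relative to the worst case of Proposition \ref{prop:prior}, a factor $\Td+1$ becomes $\log(\Td+2)$ in three places: the general rate, the threshold for the large-$n$ regime, and the rate in that regime. The same policy also replaces $\log n$ by $\log(\Td+2)$ in the bound based on $\Tb$. The only prior knowledge used is $T$. It enters through its logarithm, so a polynomial overestimate costs a constant factor.

\subsection{Removing prior knowledge}
The quantity $\xi$ is observable and can serve as a stopping rule. Fix a tolerance $\theta>0$. For $N=2,4,8,\dots$, run Algorithm \ref{alg:main} with the smallest $k$ for which $\xi\le\theta$, extending the same sequence $(V_t)$ each time $k$ is increased. After $n$ queries, return the policy of the last completed run, or any policy if there is none.

\begin{thm}\label{thm:adaptive}
For all $n\ge1$, this procedure returns a policy with
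\[
\nrm{\rs-\rho^{\pihat}}\le\frac{8(2H+1+\theta)(\Td+1)\big(2+\log(1+M/\theta)\big)}{n}.
\]
In particular, for $\theta=1$ the suboptimality is at most $16\Lambda(2+\log\Lambda)/n$, where $\Lambda=(H+1)(\Td+1)$.
\end{thm}

Thus the quadratic dependence on $\Td$ can be removed without any knowledge of the instance. If $\theta$ is within a constant factor of $H+1$, then $M/\theta=O(\Td+1)$ and the rate of Theorem \ref{thm:minimax} is attained without knowing $T$.

\section{Lower bounds}\label{sec:lower}
\subsection{Reduction to local policies}
In an MDP with deterministic transitions, write $z\sim_tz'$ if every sequence of $t$ actions produces the same $t$ rewards from state $z$ as from state $z'$. Call a policy \emph{$t$-local} if its action distribution is constant on each class of $\sim_t$. Standard VI methods, started at $\zero$ with a fixed tie-breaking rule, output an $(n+1)$-local policy after $n$ queries. The next lemma shows that, once each state is replaced by many copies, arbitrary queries do no better.

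\begin{lem}\label{lem:lift}
Let $\M$ be a two-action MDP with deterministic transitions in which every trajectory has at most $T$ gain-dropping steps. For every $n$-query algorithm there are an MDP $\M'$ and an $(n+1)$-local policy $\pibar$ of $\M$ with the following properties.
\begin{enumerate}
\item[(a)] $\M'$ has $\Td\le T$. The values of $\spn{\hs}$, $\nrm{\hs}$, $\nrm{\T(\hs)-\hs-\rs}$ and $\Delta$ are the same in $\M'$ as in $\M$. If $\M$ is communicating, then $\M'$ is weakly communicating.
\item[(b)] The algorithm's output on $\M'$ has suboptimality at least that of $\pibar$ in $\M$. If the output is gain-preserving, then so is $\pibar$.
\end{enumerate}
\end{lem}

Our hard instances contain pairs of $\sim_{n+1}$-equivalent states, called forks, whose correct actions are opposite. A local policy must err at one of the two forks with probability at least $1/2$.

\subsection{Suboptimality versus fixed-point error}
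\begin{thm}\label{thm:lower-gap}
Let $H>0$, and let $T\ge0$ and $n\ge1$ be integers. For every $n$-query algorithm there is an MDP in which $\hs$ solves both Bellman equations, $\max\{\spn{\hs},\nrm{\hs}\}\le H$, $\Td\le T$, and the output satisfies
\[
\nrm{\rs-\rho^{\pihat}}\ge\frac16\min\Big\{1,\frac{H(T+1)}{n}\Big\}.
\]
For $T=0$ the MDP is weakly communicating.
\end{thm}

The case $T=0$ answers the first question of \citet{ZC25}. For the second, Proposition \ref{prop:prior} gives fixed-point error $O(H/n)$ on this class of MDPs, so the two criteria are separated by a factor of order $T+1$ when $n\ge H(T+1)$. The theorem also shows that \eqref{eq:prior1} cannot be improved in terms of its own parameters. Any improvement has to replace the common solution $h$ by a smaller quantity, as ours does.

\subsection{Necessity of the logarithm}
\begin{thm}\label{thm:lower-log}
Let $H\ge1$, let $T\ge1$ and $n\ge1$ be integers, and let $0<\eps\le1/T$. Suppose $n\le H\log(T+2)/(4\eps)$. For every $n$-query algorithm there is an MDP with $\spn{\hs}\le H$, $\Td\le T$ and $\Delta=\eps$ on which the output is not gain-preserving and satisfies
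\[
\nrm{\rs-\rho^{\pihat}}\ge\frac{(T+1)\eps}{2}.
\]
\end{thm}

The logarithm comes from a harmonic sum. A wrong turn at a fork leads into a corridor that keeps paying the old reward, while the optimal gain along it falls by $\eps,2\eps,3\eps,\dots$. When the gain has fallen by $i\eps$, the corridor can overpay for about $H/(i\eps)$ steps without the bias exceeding $H$. The mistake therefore stays hidden for order $(H/\eps)\log T$ steps. Each exit from the corridor leads to a fork with the corresponding gain, and the process repeats until about half of the $T$ gain levels are lost.

Taking $\eps$ as large as allowed gives the lower bound in Theorem \ref{thm:minimax}. Since $\Delta=\eps$, the threshold for exact navigation in Corollary \ref{cor:tuned} is also optimal up to a constant.

\section{Conclusion and limitations}
We have determined the minimax suboptimality for multichain MDPs in terms of the bias span, the gain-dropping time and the number of Bellman evaluations. Attaining this rate with our methods requires a rough bound on $\Td$ or an estimate of $\spn{\hs}$. With neither, Theorem \ref{thm:adaptive} has $\log\Lambda$ in place of $\log(\Td+2)$, and is weaker than \eqref{eq:prior2} when $\Td+1\ll\log\spn{\hs}$. Also, when a common solution of small span exists, the choice $k=1$ is better by a logarithmic factor than the tuned one. We do not know whether one algorithm without prior knowledge can be optimal in all of these regimes.

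Our lower bounds concern deterministic algorithms and use a number of states exponential in $n$, although polynomially many states suffice against methods with local outputs. They do not cover algorithms that read the transition graph directly.

\begin{thebibliography}{99}
\bibitem[Allamigeon et al.(2022)]{AGKS22} X. Allamigeon, S. Gaubert, R. D. Katz and M. Skomra. Universal complexity bounds based on value iteration for stochastic mean payoff games and entropy games. arXiv:2206.09044, 2022.
\bibitem[Ashok et al.(2017)]{Ash17} P. Ashok, K. Chatterjee, P. Daca, J. K\v{r}et\'{\i}nsk\'y and T. Meggendorfer. Value iteration for long-run average reward in Markov decision processes. arXiv:1705.02326, 2017.
\bibitem[Gaubert and Gunawardena(2004)]{GG04} S. Gaubert and J. Gunawardena. The Perron--Frobenius theorem for homogeneous, monotone functions. \emph{Trans. Amer. Math. Soc.}, 356, 2004.
\bibitem[Givan et al.(2003)]{GDG03} R. Givan, T. Dean and M. Greig. Equivalence notions and model minimization in Markov decision processes. \emph{Artificial Intelligence}, 147, 2003.
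\bibitem[Goyal and Grand-Cl\'ement(2023)]{GGC23} V. Goyal and J. Grand-Cl\'ement. A first-order approach to accelerated value iteration. \emph{Operations Research}, 71, 2023.
\bibitem[Lee and Ryu(2025)]{LR25} J. Lee and E. K. Ryu. Optimal non-asymptotic rates of value iteration for average-reward Markov decision processes. \emph{ICLR}, 2025. arXiv:2504.09913.
\bibitem[Lee and Ryu(2026)]{LR26} J. Lee and E. K. Ryu. Policy gradient algorithms in average-reward multichain MDPs. arXiv:2602.18003, 2026.
\bibitem[Nemirovski and Yudin(1983)]{NY83} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[Puterman(1994)]{Put94} M. L. Puterman. \emph{Markov Decision Processes}. Wiley, 1994.
\bibitem[Sidford et al.(2018)]{SWWY18} A. Sidford, M. Wang, X. Wu and Y. Ye. Variance reduced value iteration and faster algorithms for solving Markov decision processes. \emph{SODA}, 2018.
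\bibitem[Wang and Atia(2026)]{WA26} Y. Wang and G. Atia. Vector Bellman theory for multichain robust average-reward Markov decision processes. arXiv:2609.28792, 2026.
\bibitem[Yu and Heidt(2026)]{YH26} H. Yu and I. Heidt. Average-reward reinforcement learning for multichain MDPs: A hierarchical decomposition approach. arXiv:2610.10326, 2026.
\bibitem[Zurek and Chen(2024)]{ZC24} M. Zurek and Y. Chen. Span-based optimal sample complexity for weakly communicating and general average reward MDPs. \emph{NeurIPS}, 2024.
\bibitem[Zurek and Chen(2025)]{ZC25} M. Zurek and Y. Chen. Faster fixed-point methods for multichain MDPs. \emph{NeurIPS}, 2025. arXiv:2506.20910.
\bibitem[Zurek and Chen(2026)]{ZC26} M. Zurek and Y. Chen. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.
\end{thebibliography}

\appendix

\section{Guide to appendices}
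Appendix \ref{app:related} covers further related work and the origins of our techniques. Appendices \ref{app:sensitivity}, \ref{app:vi} and \ref{app:lower} prove the results of Sections \ref{sec:sensitivity}, \ref{sec:vi} and \ref{sec:lower}, in order. Theorem \ref{thm:minimax} is deduced in Appendix \ref{app:minimax}.

\section{Related work}\label{app:related}
\paragraph{Multichain planning and learning}
\citet{WA26} extend the shifted Halpern method of \citet{ZC25} to robust MDPs and prove that its greedy policies are eventually optimal. \citet{Ash17} and \citet{YH26} combine VI with a decomposition of the transition graph, which our query model does not provide. \citet{LR26} study policy gradient methods for multichain MDPs. \citet{ZC26} obtain sharp sample complexity bounds for weakly communicating MDPs.

\paragraph{Upper bound techniques}
Solving a warm-started discounted problem is the approach of \citet[Section 4]{ZC25}. Their Appendix J also considers running additional discounted iterations. With their reduction this improves a constant, whereas with Lemma \ref{lem:reduction} it improves the order of the bound. Certifying a policy through an inequality $V\le\T_\gamma^\pi(V)$ is standard; see for instance \citet{SWWY18}.

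\paragraph{Lower bound techniques}
\citet{GGC23} and \citet{LR25} use long chains to delay information, for algorithms that satisfy a linear span condition. Lemma \ref{lem:lift} avoids that condition with a resisting oracle in the sense of \citet{NY83}. Its pairing step is the one-dimensional case of Tverberg's theorem. The relation $\sim_t$ and the duplication of states are instances of bisimulation \citep{GDG03}.

\section{Proofs for sensitivity analysis}\label{app:sensitivity}
By \eqref{eq:unmod} and the definition of $D$,
\begin{equation}\label{eq:super}
r(s,a)+P_{sa}h\le\rs(s)+h(s)+D\chi(s,a)\qquad\text{for all }s,a.
\end{equation}
Choosing a maximizer in \eqref{eq:unmod} at each state gives a deterministic policy $\pit$ with
\begin{equation}\label{eq:sub}
P_{\pit}\rs=\rs,\qquad r_{\pit}+P_{\pit}h=\rs+h.
\end{equation}
We also use the identity $\gamma N=N-1$ throughout.

\begin{proof}[Proof of Lemma \ref{lem:band}]
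For $\beta<1$, let $\tau_\beta$ be the optimal $\beta$-discounted value for the reward $\chi$. It is attained by a deterministic policy, so $\zero\le\tau_\beta\le\Td\one$. It is also nondecreasing in $\beta$. Letting $\beta\uparrow1$ in its Bellman equation gives a vector $\tau$ with $\zero\le\tau\le\Td\one$ and $\chi(s,a)+P_{sa}\tau\le\tau(s)$ for all $s,a$.

Put $\underline h=h-H\one\le\zero$ and $\overline h=h+D\tau\ge\zero$. By \eqref{eq:sub} and \eqref{eq:super},
\begin{equation}\label{eq:barriers}
r_{\pit}+P_{\pit}\underline h=\rs+\underline h,\qquad r(s,a)+P_{sa}\overline h\le\rs(s)+\overline h(s).
\end{equation}
We have $\underline V=N\rs+\underline h$. Define $\overline V=N\rs+\overline h$, so that $\overline V-\underline V=H\one+D\tau\le M\one$. Using \eqref{eq:barriers}, the signs of $\underline h$ and $\overline h$, and $P_{sa}\rs\le\rs(s)$, we get
\begin{align*}
\T_\gamma(\underline V)&\ge(N-1)\rs+r_{\pit}+\gamma P_{\pit}\underline h\ge(N-1)\rs+r_{\pit}+P_{\pit}\underline h=\underline V,\\
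\T_\gamma(\overline V)(s)&\le(N-1)\rs(s)+\max_a\{r(s,a)+P_{sa}\overline h\}\le\overline V(s).
\end{align*}
By monotonicity $\T_\gamma$ maps the band into itself. The band is closed and nonempty, so it contains the fixed point $V_\gamma^\star$.

In the same way, \eqref{eq:barriers} gives $\T(t\rs+\underline h)\ge(t+1)\rs+\underline h$ and $\T(t\rs+\overline h)\le(t+1)\rs+\overline h$ for $t\ge0$. Induction from $\underline h\le\zero\le\overline h$ yields $\underline V\le\T^{(N)}(\zero)\le\overline V$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:reduction}]
Let $u=V_\gamma^\pi-N\rs-h$, so that $u\ge-\eta\one$. Substituting into $V_\gamma^\pi=r_\pi+\gamma P_\pi V_\gamma^\pi$ and using $P_\pi\rs=\rs-\delta_\pi$ gives
\begin{align*}
u&=\gamma P_\pi u-(N-1)\delta_\pi+(r_\pi+\gamma P_\pi h-h-\rs)\\
&\le\gamma P_\pi u^+-(N-1)\delta_\pi+D\chi_\pi,
\end{align*}
where the inequality uses $h\ge\zero$ and \eqref{eq:super}. We claim that
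\begin{equation}\label{eq:potential}
u^++(N-1)\delta_\pi\le\gamma P_\pi u^++(D+\eta)\chi_\pi .
\end{equation}
Since $\pi$ is deterministic, $\chi_\pi(s)\in\{0,1\}$. If $\chi_\pi(s)=0$, then $\delta_\pi(s)=0$ and $u(s)\le\gamma(P_\pi u^+)(s)$. The right side is nonnegative, so it also bounds $u^+(s)$. If $\chi_\pi(s)=1$, the claim follows from $u^+(s)\le u(s)+\eta$.

The series $\sum_tP_\pi^t\chi_\pi$ converges because $\Td^\pi<\infty$, so $P_\pi^\infty\chi_\pi=\zero$. Multiplying \eqref{eq:potential} by $P_\pi^\infty$ then gives $P_\pi^\infty u^+\le\gamma P_\pi^\infty u^+$, and hence $P_\pi^\infty u^+=\zero$.

Next, replace $\gamma$ by $1$ in \eqref{eq:potential}, multiply by $P_\pi^t$, and sum over $t<m$. The terms in $u^+$ telescope, leaving
\[
(N-1)\sum_{t<m}P_\pi^t\delta_\pi\le P_\pi^mu^++(D+\eta)\sum_{t<m}P_\pi^t\chi_\pi .
\]
Both series converge, since $\zero\le\delta_\pi\le\chi_\pi$. Taking Ces\`aro limits in $m$ proves \eqref{eq:amortized}. Since $\sum_{t<m}P_\pi^t\delta_\pi=\rs-P_\pi^m\rs$, we also have
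\begin{equation}\label{eq:totaldrop}
\sum_{t\ge0}P_\pi^t\delta_\pi=\rs-P_\pi^\infty\rs .
\end{equation}
Multiplying the Bellman equation for $V_\gamma^\pi$ by $P_\pi^\infty$ gives $\rho^\pi=P_\pi^\infty V_\gamma^\pi/N$. As $V_\gamma^\pi\ge N\rs-\eta\one$, it follows that
\begin{equation}\label{eq:split}
\zero\le\rs-\rho^\pi\le(\rs-P_\pi^\infty\rs)+\frac{\eta}{N}\one .
\end{equation}

Part (a) follows from \eqref{eq:amortized}, \eqref{eq:totaldrop} and \eqref{eq:split}.

For (b), insert $\delta_\pi\ge\Delta\chi_\pi$ into \eqref{eq:amortized}. If $(N-1)\Delta>D+\eta$, this forces $\sum_tP_\pi^t\chi_\pi=\zero$. So $\pi$ is gain-preserving and (a) applies with $\Td^\pi=0$.

For (c), the identities $P_\pi^\infty u^+=P_\pi^\infty\chi_\pi=\zero$ show that $u^+$ and $\delta_\pi$ vanish on the recurrent states of $P_\pi$. On those states \eqref{eq:totaldrop} gives $\rs=P_\pi^\infty\rs$, and so $V_\gamma^\pi\le NP_\pi^\infty\rs+H\one$ there. Let $(S_t)$ be the chain started at $s$, and let $\sigma$ be the first time it is at a recurrent state. Rewards lie in $[0,1]$ and $(P_\pi^\infty\rs)(S_t)$ is a bounded martingale. Therefore
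\[
N\rs(s)-\eta\le V_\gamma^\pi(s)\le\E\sigma+\E V_\gamma^\pi(S_\sigma)\le\Tb+N(P_\pi^\infty\rs)(s)+H .
\]
Combining this with \eqref{eq:split} proves (c).
\end{proof}

\section{Proofs of value iteration results}\label{app:vi}
\begin{proof}[Proof of Lemma \ref{lem:select}]
Let $Y_t=V_t-\gamma^tc\one$ for $0\le t\le m$. Then $Y_t=\T_\gamma^{\pi_t}(Y_{t-1})$, and the choice of $c$ gives
\[
Y_m-Y_0=V_m-V_0+(1-\gamma^m)c\one\ge\zero .
\]
Hence $W=\max_{1\le t\le m}Y_t$ dominates every $Y_t$, including $Y_0$. For each state $s$, with $a=\pihat(s)$,
\[
W(s)=Y_{t(s)}(s)=r(s,a)+\gamma P_{sa}Y_{t(s)-1}\le r(s,a)+\gamma P_{sa}W .
\]
Thus $W\le\T_\gamma^{\pihat}(W)$. Iterating this inequality gives $V_\gamma^{\pihat}\ge W\ge Y_m=V_m-\xi\one$.

By Lemma \ref{lem:band}, both $V_0$ and $V_m$ lie between $\underline V$ and $\overline V$. The inequality $V_m\ge\underline V$ proves the first claim. The second follows from $\nrm{V_0-V_m}\le M$ and $\gamma^m\le e^{-k}$.
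\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By Lemma \ref{lem:select}, Lemma \ref{lem:reduction} applies to $\pihat$ with $\eta=H+\xi$. Part (a) gives
\begin{equation}\label{eq:observed}
\nrm{\rs-\rho^{\pihat}}\le\frac{D\,\Td+(\Td+1)(H+\xi)}{N-1}.
\end{equation}
Now use $\xi\le M/(e^k-1)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tuned}]
Let $\ell=\log(T+2)$. We have $k+1\le3\ell$. Indeed, if $\ell\le1$ then $k+1=2\le3\log2$, and otherwise $k+1\le\ell+2\le3\ell$.

If $N<2$, then $n<6\ell$. In that case the first bound exceeds $1$ and the hypothesis of the last claim fails, so there is nothing to prove. Assume $N\ge2$. Then
\[
N-1\ge\frac{N+1}{3}\ge\frac{n}{3(k+1)}\ge\frac{n}{9\ell}.
\]
Since $e^k-1\ge\Td+1$ and $M\le(H+1)(\Td+1)$, Lemma \ref{lem:select} gives $\xi\le H+1$. So Lemma \ref{lem:reduction} applies with $\eta=2H+1$, and $D+\eta\le3H+2$.

Part (a) bounds the suboptimality by $(3H+2)(\Td+1)/(N-1)$, and part (c) bounds it by $(\Tb+5H+2)/N$. This proves the first claim. If $n\ge27(H+1)\ell/\Delta$, then $(N-1)\Delta\ge3(H+1)>D+\eta$, and part (b) proves the second.
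\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adaptive}]
Let $\kappa=2+\log(1+M/\theta)$. If $n<4\kappa$, the bound exceeds $1$, so assume $n\ge4\kappa$.

By Lemma \ref{lem:select}, $\xi\le\theta$ whenever $k\ge\log(1+M/\theta)$. The run with horizon $N$ therefore costs at most $\kappa N$ queries, and all runs up to horizon $N$ cost at most $2\kappa N$. So the run whose horizon is the largest power of two not exceeding $n/(2\kappa)$ is completed. The last completed run thus has $N>n/(4\kappa)$, and $N-1\ge N/2>n/(8\kappa)$.

The first claim follows from \eqref{eq:observed} with $\xi\le\theta$ and $D\le H+1$. The second uses $1+M\le\Lambda$.
\end{proof}

\section{Proofs of lower bounds}\label{app:lower}
\subsection{The resisting oracle}
\begin{proof}[Proof of Lemma \ref{lem:lift}]
Let $\M$ have state set $Z$, actions $\{1,2\}$ and successor map $f:Z\times\{1,2\}\to Z$. A \emph{lift} of $\M$ is given by a finite set $\S$, a surjection $\phi:\S\to Z$, and probability measures $\mu_z$ supported in $\phi^{-1}(z)$. Its rewards and transitions are
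\[
r(s,a)=r(\phi(s),a),\qquad P_{sa}=\mu_{f(\phi(s),a)} .
\]
We write $\mu(V)$ for the mean of $V$ under $\mu$.

\emph{Step 1: every lift satisfies (a).}
For $v\in\R^Z$ we have $P_{sa}(v\circ\phi)=v(f(\phi(s),a))$. So the Bellman optimality operators commute with composition by $\phi$, and the optimal discounted value of the lift is $V_\gamma^\star\circ\phi$. By \eqref{eq:laurent}, its optimal gain and bias are $\rs\circ\phi$ and $\hs\circ\phi$. Its gain drops are then $\delta(\phi(s),a)$. This gives the four equalities in (a).

Every trajectory of the lift projects to a trajectory of $\M$ with the same gain-dropping steps, so $\Td\le T$. If $\M$ is communicating, the states in the supports of the $\mu_z$ are mutually accessible, and no other state is ever entered. The lift is then weakly communicating.

\emph{Step 2: every lift satisfies (b) with the averaged policy.}
Given a policy $\pihat$ of a lift, define $\pibar(a\mid z)=\mu_z(\pihat(a\mid\cdot))$. Run $\pihat$ from $S_0\sim\mu_z$ and put $Z_t=\phi(S_t)$. Given $Z_0,A_0,\dots,Z_t$, the state $S_t$ has law $\mu_{Z_t}$. Hence $(Z_t,A_t)$ is distributed as the trajectory of $\pibar$ in $\M$ from $z$, and $\mu_z(\rho^{\pihat})=\rho^{\pibar}(z)$.

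It follows that each entry of $\rs-\rho^{\pibar}$ is an average of entries of $\rs\circ\phi-\rho^{\pihat}$. Similarly $\delta_{\pibar}(z)=\mu_z(\delta_{\pihat})$. These two facts give (b).

\emph{Step 3: constructing a lift on which $\pibar$ is local.}
Write $[z]_t$ for the class of $z$ under $\sim_t$. The relation $\sim_{t+1}$ refines $\sim_t$, and $z\sim_{t+1}z'$ implies $f(z,a)\sim_tf(z',a)$. We may assume the algorithm makes exactly $n$ queries $V_1,\dots,V_n$. We treat its output as one more vector, $V_{n+1}=\pihat(1\mid\cdot)$.

Take $|\S|=2^{n+1}|Z|$. At the start of round $t=1,\dots,n+1$, the set $\S$ is partitioned into blocks, each carrying a probability measure supported in it. Each class $C$ of $\sim_t$ owns exactly $2^{n+2-t}|C|$ blocks.

For $t=1$ the blocks are singletons, allotted arbitrarily in these numbers. Rewards are constant on classes of $\sim_1$, so the allotment determines $r$ on $\S$, and we give $r$ to the algorithm. In round $t$ we receive $V_t$ and do the following for each class $C$ of $\sim_t$.
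\begin{enumerate}
\item Sort the blocks of $C$ by their means of $V_t$. Their number is even. Choose a real number $v_t(C)$ lying weakly between the lower half and the upper half.
\item Pair each block in the lower half with one in the upper half, and merge each pair. Give the merged block a convex combination of the two measures under which $V_t$ has mean $v_t(C)$. Now $C$ owns $2^{n+1-t}|C|$ blocks.
\item If $t\le n$, hand $2^{n+1-t}|C'|$ of these blocks to each class $C'\subseteq C$ of $\sim_{t+1}$.
\end{enumerate}
If $t\le n$, we then answer the query. For a state $s$ in a block now owned by $C'$, the $(s,a)$ entry of the answer is $v_t([f(z,a)]_t)$, where $z\in C'$. This value does not depend on the choice of $z$.

After round $n+1$, each class $C$ of $\sim_{n+1}$ owns $|C|$ blocks. Match them bijectively with the elements $z\in C$. Let $\phi^{-1}(z)$ be the block matched with $z$, and let $\mu_z$ be its measure. This defines a lift $\M'$, whose rewards are those we announced.

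It remains to check the answers. Blocks are merged only within a class and are handed only to subclasses. So $\mu_z$ is a convex combination of the measures of the merged blocks formed in round $t$ for the class $[z]_t$. Consequently
\[
\mu_z(V_t)=v_t([z]_t)\qquad\text{for all }z\in Z\text{ and }1\le t\le n+1 .
\]
For $t\le n$ this gives $P_{sa}V_t=v_t([f(\phi(s),a)]_t)$. That is the answer we supplied, because the block containing $s$ was then owned by $[\phi(s)]_{t+1}$. The algorithm therefore makes the same queries on $\M'$ and outputs $\pihat$. For $t=n+1$ we get $\pibar(1\mid z)=v_{n+1}([z]_{n+1})$, so $\pibar$ is $(n+1)$-local.
\end{proof}

\subsection{Instances with a common Bellman solution}
Both constructions use the following layout. States are arranged in levels $0,\dots,T$, and no transition increases the level. A nonabsorbing level $j$ contains two forks $x_j,x_j'$ and several directed paths, called corridors.
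\begin{itemize}
\item At $x_j$, action $1$ enters a \emph{good} corridor ending at $x_j'$, and action $2$ enters a \emph{bad} corridor.
\item At $x_j'$, action $2$ enters a good corridor ending at $x_j$, and action $1$ enters a bad corridor.
\end{itemize}
Rewards depend only on the state. A policy that takes action $1$ with the same probability $p$ at both forks completes a round trip through the two good corridors with probability at most $p(1-p)\le1/4$. It therefore leaves this cycle almost surely.

\begin{proof}[Proof of Theorem \ref{thm:lower-gap}]
Let $\eps=\min\{1/(T+2),H/(2n)\}$ and $g_j=(j+2)\eps$. Every level $j=0,\dots,T$ has two forks, and each fork has its own good and bad corridor. Corridors have $2n$ states, and both actions advance along them. Every state of level $j$ has reward $g_j$, except that the last $n$ states of each bad corridor have reward $g_j-2\eps$. All rewards lie in $[0,1]$. A bad corridor ends at $x_{j-1}$ if $j\ge1$, and at the opposite fork of level $0$ if $j=0$. For $T=0$ the MDP is communicating.

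From a fork or a good corridor of level $j$, the largest reachable reward is $g_j$, and it can be collected forever. So $V_\gamma^\star=g_j/(1-\gamma)$ there, and \eqref{eq:laurent} gives $\rs=g_j$ and $\hs=0$. In a bad corridor, $\rs=g_{\max\{j-1,0\}}$, and $\hs$ is the sum of $r-\rs$ over the rest of the corridor. For $j\ge1$ the corridor's terms are $n$ copies of $\eps$ followed by $n$ copies of $-\eps$. For $j=0$ they are $n$ zeros followed by $n$ copies of $-2\eps$. Hence $\hs$ takes values in $[-2n\eps,0]\subseteq[-H,0]$.

The two actions differ only at forks, where $r(s,a)+P_{sa}\hs\le g_j=\rs(s)+\hs(s)$. So $\hs$ also solves the modified equation. Along any trajectory $\rs$ is nonincreasing and takes at most $T+1$ values, so there are at most $T$ gain-dropping steps.

The first $n+1$ rewards from either fork of level $j$ all equal $g_j$, so $x_j\sim_{n+1}x_j'$. An $(n+1)$-local policy started at $x_T$ therefore reaches level $0$ almost surely. There, each round trip takes $4n+2$ steps and uses $(1-p)+p=1$ bad corridor in expectation. The gain of the policy is thus
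\[
g_0-\frac{2n\eps}{4n+2}\le g_0-\frac{\eps}{3}.
\]
Since $\rs(x_T)=g_T$, its suboptimality is at least
\[
\Big(T+\frac13\Big)\eps\ge\frac{T+1}{3}\min\Big\{\frac1{T+2},\frac H{2n}\Big\}\ge\frac16\min\Big\{1,\frac{H(T+1)}{n}\Big\}.
\]
Lemma \ref{lem:lift} completes the proof.
\end{proof}

\subsection{Instances with harmonic corridors}\label{app:log}
\begin{proof}[Proof of Theorem \ref{thm:lower-log}]
\emph{Construction.}
Let $J=\lceil T/2\rceil$, let $m_i=\lfloor H/(i\eps)\rfloor$ for $1\le i\le J$, and let $m=\sum_im_i$. Since $i\eps\le1\le H$, we have $m_i\ge H/(2i\eps)$. Also $(J+1)^2\ge2J+2\ge T+2$. Therefore
\begin{equation}\label{eq:length}
m\ge\frac{H}{2\eps}\sum_{i=1}^J\frac1i\ge\frac{H}{2\eps}\log(J+1)\ge\frac{H\log(T+2)}{4\eps}\ge n .
\end{equation}
Split the positions $1,\dots,m$ into consecutive segments of lengths $m_1,\dots,m_J$. Let $d(q)\in\{1,\dots,J\}$ be the index of the segment containing position $q$.

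Every state of level $j$ has reward $j\eps\in[0,1]$. A level $j<J$ consists of one absorbing state $x_j$. A level $j\in\{J,\dots,T\}$ has two forks, two good corridors, and one bad corridor shared by the forks. Each corridor has $m$ states and is entered at position $1$. At position $q$ of any corridor of level $j$:
\begin{itemize}
\item action $2$ exits to $x_{j-d(q)}$;
\item action $1$ moves to position $q+1$ if $q<m$;
\item if $q=m$, action $1$ moves to the destination fork in a good corridor, and to $x_{j-J}=x_{j-d(m)}$ in the bad corridor.
\end{itemize}

\emph{Parameters.}
Rewards never increase along a trajectory. From an absorbing state, a fork or a good corridor of level $j$, the reward $j\eps$ can be collected forever. At these states $V_\gamma^\star=j\eps/(1-\gamma)$, so $\rs=j\eps$ and $\hs=0$.

From position $q$ of the bad corridor one must leave at some position $q'\ge q$, and so
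\[
V_\gamma^\star=\max_{q\le q'\le m}\Big\{\frac{(j-d(q'))\eps}{1-\gamma}+d(q')\eps\sum_{t=0}^{q'-q}\gamma^t\Big\}.
\]
For $\gamma$ close to $1$, the maximizer $q'$ is the last position of the segment containing $q$. By \eqref{eq:laurent}, at this state
\[
\rs=(j-d(q))\eps,\qquad0\le\hs=(q'-q+1)\,d(q)\eps\le m_{d(q)}\,d(q)\eps\le H .
\]
Thus $\spn{\hs}\le H$. The optimal gain takes values in $\{0,\eps,\dots,T\eps\}$ and is nonincreasing along trajectories. So every trajectory has at most $T$ gain-dropping steps, and every drop is a multiple of $\eps$. Entering a bad corridor drops the gain by exactly $\eps$, so $\Delta=\eps$.

\emph{Local policies.}
Apply the same $n+1$ actions from $x_j$ and from $x_j'$. After the first action, both trajectories are at position $1$ of a corridor of level $j$. They stay at equal positions until action $2$ is played, and they coincide from then on. By \eqref{eq:length}, the first $n+1$ rewards do not depend on where action $1$ leads from position $m$. Hence $x_j\sim_{n+1}x_j'$.

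An $(n+1)$-local policy therefore acts identically at the two forks of each level. In particular it enters the bad corridor from at least one fork with positive probability, so it is not gain-preserving. It leaves the good cycle of each level $j\ge J$ almost surely, and every way of leaving leads to a lower level. Started at $x_T$, it is thus absorbed at a level at most $J-1$. Its suboptimality is at least
\[
(T-J+1)\eps\ge\frac{(T+1)\eps}{2}.
\]
Lemma \ref{lem:lift} completes the proof.
\end{proof}

The deterministic MDP above also justifies the remark following Proposition \ref{prop:prior}. It has $\Td=T$, since a policy can descend one level at a time to level $J$ and then traverse the whole bad corridor. If $h$ solves the modified equation, then action $1$ at position $q$ of a bad corridor decreases $h$ by at least $r-\rs=d(q)\eps$. Summing over the corridor gives
\[
\spn{h}\ge\sum_{i=1}^Jm_i\,i\eps\ge\frac{JH}{2}\ge\frac{HT}{4}.
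\]

\subsection{Proof of Theorem \ref{thm:minimax}}\label{app:minimax}
\begin{proof}
For the upper bound, apply Corollary \ref{cor:tuned} with $h$ a shift of $\hs$. Then use $\spn{\hs}+1\le2H$, $\Td\le T$, and the fact that suboptimality never exceeds $1$.

For the lower bound with $T\ge1$, apply Theorem \ref{thm:lower-log} with $\eps=\min\{1/T,\ H\log(T+2)/(4n)\}$. This gives
\[
\mathcal{E}_n(H,T)\ge\min\Big\{\frac12,\ \frac{H(T+1)\log(T+2)}{8n}\Big\}.
\]
For $T=0$, Theorem \ref{thm:lower-gap} gives $\mathcal{E}_n(H,0)\ge\frac16\min\{1,H/n\}$, which suffices because $\log2<1$.
\end{proof}

\end{document}
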